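# On the Vanishing Learning Rate Limit of Cyclic Projections: De Pierro's Conjecture for Tame Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

When a family of convex sets has no common point, under-relaxed cyclic projections typically settle on a cycle. De Pierro conjectured that this cycle converges to a least squares solution as the relaxation parameter tends to zero. The conjecture is known when every least squares solution is a limit of cycles, but it fails for an example with infinitely many vertices. We prove it for all semialgebraic sets, and more generally for sets definable in an o-minimal structure, under the necessary condition that cycles exist and do not escape to infinity. The proof adapts the backward error analysis of stochastic gradient descent. We construct a convex *modified loss* whose gradient flow predicts the limit of the iteration, and we show that this limit depends continuously on the level sets of the modified loss. The same method proves that the iterates converge under every non-increasing schedule that tends to zero, with no summability assumption. Both results extend to incremental gradient descent on smooth convex losses.

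## 1 Introduction

Let $Q_1,\dots,Q_m\subset\mathbb R^d$ be nonempty closed convex sets with projections $P_1,\dots,P_m$. The method of under-relaxed projections applies the updates $\omega\leftarrow\omega+\epsilon(P_k\omega-\omega)$ in cyclic order. If the sets do not intersect and one of them is bounded, the iterates approach a cycle (Gubin et al., 1967; Baillon et al., 2014). For $\epsilon=1$ and three or more sets, these cycles have no variational characterization (Baillon et al., 2012). Small values of $\epsilon$ offer a remedy: for affine sets, the cycle shrinks to a least squares solution as $\epsilon\to0$ (Censor et al., 1983). De Pierro (2001) conjectured that this holds for general convex sets.

Bauschke & Edwards (2005) proved the conjecture for regular families of affine subspaces of a Hilbert space. Baillon et al. (2014) proved it when every least squares solution is a limit of cycles, in which case the limit is that of gradient flow on the least squares loss. Cominetti et al. (2019) then found three compact convex sets in $\mathbb R^3$ whose cycles oscillate as $\epsilon\to0$. Censor & Zaknoon (2018) survey these results.

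The counterexample is built from an infinite sequence of vertices, whereas the constraints used in practice are given by finite formulas. To our knowledge, the conjecture has remained open for such sets. The hypothesis of Baillon et al. can fail for them, as we show in Section 2.3. Real algebraic geometry also does not answer the question directly. There may be many cycles, and the one reached from a given starting point is selected by infinitely many updates.

We approach the problem through an idea of Smith et al. (2021), who built on Barrett & Dherin (2021). They treat a whole epoch of stochastic gradient descent as one step of an integrator. Each gradient is evaluated at a point displaced by the earlier updates, and they absorb the mean effect of these displacements into a modified loss. Their result is a truncated expansion over one epoch. We need to control infinitely many epochs, on losses that need not be twice differentiable. We therefore build the displacements into the loss exactly.

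**Main Result.** Let $C_1,\dots,C_m:\mathbb R^d\to\mathbb R$ be convex with $L$-Lipschitz gradients. Let $C=\sum_kC_k$ and $S=\arg\min C$. One epoch with learning rate $\epsilon$ is the map $T_\epsilon:\omega_0\mapsto\omega_m$, where

$$\omega_k=\omega_{k-1}-\epsilon\nabla C_k(\omega_{k-1}),\qquad k=1,\dots,m.\tag{1}$$

Under-relaxed projections are the case $C_k=\frac12\operatorname{dist}(\cdot,Q_k)^2$ and $L=1$, and $S$ is then the set of least squares solutions. We write $F_\epsilon$ for the set of fixed points of $T_\epsilon$, each of which starts a cycle. We write $\Pi_\epsilon(\omega)=\lim_nT_\epsilon^n(\omega)$ when this limit exists.

We call the losses *tame* if they are definable in a common o-minimal expansion of the real field. Semialgebraic functions are tame, and so are functions defined using exponentials and logarithms (Wilkie, 1996). This includes logistic losses and the squared distances to polyhedra, ellipsoids, spectrahedra, $\ell_p$ balls and exponential cones.

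If $\Pi_\epsilon(\omega)$ has a limit as $\epsilon\to0$, then necessarily

$$\liminf_{\epsilon\to0}\operatorname{dist}(0,F_\epsilon)<\infty,\tag{H}$$

where the distance to the empty set is infinite. Condition (H) holds whenever $S$ is nonempty and bounded, for instance when one $Q_k$ is bounded. It also holds for all polyhedra (Appendix A). For tame losses, we show that it is sufficient.

**Theorem 1.** *Suppose that the losses are tame and satisfy (H). For every starting point $\omega$, the limit $\Pi(\omega)=\lim_{\epsilon\to0}\Pi_\epsilon(\omega)$ exists and lies in $S$. All $m$ points of the cycle through $\Pi_\epsilon(\omega)$ converge to it. If the losses are semialgebraic, then $\|\Pi_\epsilon(\omega)-\Pi(\omega)\|=O(\epsilon^\alpha)$ for some $\alpha>0$.*

**Theorem 2.** *Suppose that the losses are tame and satisfy (H). Visit them cyclically, using the rate $\epsilon_t>0$ at update $t$. If $\epsilon_t$ is non-increasing and tends to zero, then the iterates converge. If also $\sum_t\epsilon_t=\infty$, the limit lies in $S$.*

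Theorem 1 proves, for tame sets, the conjecture in the form studied by Baillon et al. (2014) and Cominetti et al. (2019). A stronger form asks that the limit be the solution nearest to $\omega$. That form is false even for semialgebraic sets, as Section 2.3 shows.

Both theorems rest on the following modified loss. Take any cycle $z_0,z_1,\dots,z_m=z_0$ of Equation 1, and define

$$\widetilde C_\epsilon(\omega)=\sum_{k=1}^m\big[C_k(\omega+z_{k-1}-z_0)-C_k(z_{k-1})\big].\tag{2}$$

Let $\widetilde\Pi_\epsilon(\omega)$ be the limit of gradient flow on $\widetilde C_\epsilon$ started at $\omega$. Whenever $\epsilon\le1/(6mL)$ and a cycle exists, we prove that

$$\|\Pi_\epsilon(\omega)-\widetilde\Pi_\epsilon(\omega)\|\le2\sqrt{6\ell mL\epsilon}\;\operatorname{dist}(\omega,F_\epsilon),\tag{3}$$

where $\ell$ depends only on $d$. This estimate does not require tameness.

**Paper structure.** Section 2 derives Equation 3 and gives an example in which the order of the sets decides the limit. Section 3 proves Theorem 1. Section 4 proves Theorem 2 and shows that its monotonicity assumption cannot be dropped. Appendix A gives sufficient conditions for (H), and also proves the conjecture for arbitrary convex sets in the plane.

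## 2 A Backward Error Analysis of Cyclic Gradient Steps

Throughout Sections 2.1 and 2.2, we fix $\epsilon\le1/(6mL)$ and a cycle $z_0,\dots,z_m=z_0$. We set $\eta=3mL\epsilon\le1/2$.

### 2.1 One Epoch and the Modified Loss

Let $g_k=\nabla C_k(z_{k-1})$. Since the cycle closes, $\sum_kg_k=0$. Define

$$\phi_k(u)=C_k(z_{k-1}+u)-C_k(z_{k-1})-\langle g_k,u\rangle.$$

Each $\phi_k$ is convex and nonnegative, has an $L$-Lipschitz gradient, and vanishes at $0$. The linear terms cancel over an epoch, so $\widetilde C_\epsilon(\omega)=\sum_k\phi_k(\omega-z_0)$. Thus $\widetilde C_\epsilon$ is convex with minimum value zero.

In the coordinates $u_k=\omega_k-z_k$, Equation 1 becomes

$$u_k=u_{k-1}-\epsilon\nabla\phi_k(u_{k-1}).$$

Translating by the cycle is a classical device for projections (Bauschke et al., 1997). Mishchenko et al. (2020) use a related moving reference point to study shuffled gradient methods.

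Since $\phi_k\ge0$, we have $\|\nabla\phi_k\|^2\le2L\phi_k$. Together with convexity, this gives, for every $v$,

$$\|u_k-v\|^2\le\|u_{k-1}-v\|^2-2\epsilon\big[(1-L\epsilon)\phi_k(u_{k-1})-\phi_k(v)\big].\tag{4}$$

We next compare $E=\sum_k\phi_k(u_{k-1})$ with $\widetilde C_\epsilon(\omega_0)=\sum_k\phi_k(u_0)$. By the Cauchy–Schwarz inequality,

$$\|u_{k-1}-u_0\|\le\epsilon\sum_j\sqrt{2L\phi_j(u_{j-1})}\le\epsilon\sqrt{2LmE}.$$

The function $\sqrt{\phi_k}$ is $\sqrt{L/2}$-Lipschitz, as one sees by differentiating $\sqrt{\phi_k+t}$ and letting $t\downarrow0$. Hence

$$\sqrt{\phi_k(u_0)}\le\sqrt{\phi_k(u_{k-1})}+L\epsilon\sqrt{mE}.$$

Taking the Euclidean norm over $k$ gives $\widetilde C_\epsilon(\omega_0)\le(1+mL\epsilon)^2E$. We now sum Equation 4 with $v=w-z_0$, and use $(1-L\epsilon)/(1+mL\epsilon)^2\ge1-\eta$. For all $\omega$ and $w$, we obtain

$$\|T_\epsilon(\omega)-w\|^2\le\|\omega-w\|^2-2\epsilon\big[(1-\eta)\widetilde C_\epsilon(\omega)-\widetilde C_\epsilon(w)\big].\tag{5}$$

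By convexity, gradient flow on the modified loss obeys the continuous version of this inequality with $\eta=0$:

$$\frac{d}{dt}\|\omega(t)-w\|^2\le-2\big[\widetilde C_\epsilon(\omega(t))-\widetilde C_\epsilon(w)\big].\tag{6}$$

We record two consequences.

First, $F_\epsilon=\arg\min\widetilde C_\epsilon$. If $\omega\in F_\epsilon$, then Equation 5 with $w=z_0$ gives $\widetilde C_\epsilon(\omega)=0$. Conversely, if $\widetilde C_\epsilon(\omega)=0$, then $\omega-z_0$ minimizes every $\phi_k$. The vectors $u_k$ are then all equal, so $\omega\in F_\epsilon$. This also shows that all cycles are translates of one another, and that Equation 2 does not depend on which cycle we choose.

Second, $\Pi_\epsilon(\omega)$ exists and lies in $F_\epsilon$. By Equation 5, the distance from $T_\epsilon^n(\omega)$ to any point of $F_\epsilon$ is non-increasing, and $\sum_n\widetilde C_\epsilon(T^n_\epsilon(\omega))<\infty$. The iterates therefore have an accumulation point in $F_\epsilon$, and they converge to it. Equation 6 gives the same conclusion for $\widetilde\Pi_\epsilon(\omega)$.

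### 2.2 From One Epoch to Infinitely Many

We have no bound on the time needed to approach $F_\epsilon$, so we cannot add up errors over time. Instead, we compare the iterates and the flow as they cross the same level sets.

Fix a starting point $\omega$ and a point $z\in F_\epsilon$. Let $B$ be a closed ball containing the ball of radius $\|\omega-z\|$ about $z$, and let $D$ be its diameter. The epoch iterates and the flow both stay in $B$. For $c\ge0$, define the nonempty compact convex set

$$K_\epsilon(c)=\{w\in B:\widetilde C_\epsilon(w)\le c\}.$$

Convexity gives

$$z+s\,(K_\epsilon(c)-z)\subset K_\epsilon(sc),\qquad0\le s\le1.\tag{7}$$

It follows that $K_\epsilon(c)$ is continuous in the Hausdorff distance $d_H$ for $c>0$. It is also continuous at $c=0$, because nested compact sets converge to their intersection.

Given $\delta>0$, we can therefore choose levels $c_0>\dots>c_N=0$ such that the sets $K_i=K_\epsilon(c_i)$ satisfy $K_0=B$ and $d_H(K_i,K_{i+1})\le\delta$. Set $p_0=\omega$, and let $p_{i+1}$ be the projection of $p_i$ onto $K_{i+1}$. We call $(p_i)$ a *descent polygon of mesh $\delta$*. This is the catching-up scheme of Moreau (1977).

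The vector $p_i-p_{i+1}$ is an outward normal to $K_{i+1}$ at $p_{i+1}$. Its inner product with $y-p_{i+1}$ is therefore at most $\|p_i-p_{i+1}\|\operatorname{dist}(y,K_{i+1})$, for every $y$. Expanding the square gives

$$\|y-p_{i+1}\|^2\le\|y-p_i\|^2+2\operatorname{dist}(y,K_{i+1})\,\|p_{i+1}-p_i\|.\tag{8}$$

We bound the length of the polygon with the theorem of Daniilidis et al. (2015) on self-contracted curves, which need not be continuous. We use the following case.

> There is a constant $\ell$, depending only on $d$, with this property. If $p_0,\dots,p_N\in\mathbb R^d$ satisfy $\|p_j-p_k\|\le\|p_i-p_k\|$ whenever $i\le j\le k$, then $\sum_i\|p_{i+1}-p_i\|\le\ell\operatorname{diam}\{p_0,\dots,p_N\}$.

A descent polygon satisfies the hypothesis. Indeed, $p_k$ belongs to $K_0,\dots,K_k$, so none of the first $k$ projections increases the distance to $p_k$. Its length is thus at most $\ell D$.

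For $i<N$, let $q_i$ be the first term of the sequence $\omega,T_\epsilon(\omega),T_\epsilon^2(\omega),\dots$ at which $(1-\eta)\widetilde C_\epsilon\le c_i$. Such a term exists because $c_i>0$, and $q_0=\omega$. Let $q_N=\Pi_\epsilon(\omega)$.

Every epoch between $q_i$ and $q_{i+1}$ starts at a point where $(1-\eta)\widetilde C_\epsilon\ge c_{i+1}$. By Equation 5, these epochs do not increase the distance to $p_{i+1}$. Moreover, Equation 7 with $s=1-\eta$ gives $\operatorname{dist}(q_i,K_i)\le\eta D$. Applying Equation 8, we find

$$\|q_{i+1}-p_{i+1}\|^2\le\|q_i-p_{i+1}\|^2\le\|q_i-p_i\|^2+2(\eta D+\delta)\|p_{i+1}-p_i\|.$$

We sum this over $i$. The same argument applies to gradient flow, using first hitting times, Equation 6 and $\eta=0$. The two resulting bounds are

$$\|\Pi_\epsilon(\omega)-p_N\|^2\le2\ell D(\eta D+\delta),\qquad\|\widetilde\Pi_\epsilon(\omega)-p_N\|^2\le2\ell D\delta.\tag{9}$$

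Letting $\delta\to0$ gives $\|\Pi_\epsilon(\omega)-\widetilde\Pi_\epsilon(\omega)\|\le D\sqrt{2\ell\eta}$. If $z$ is the point of $F_\epsilon$ nearest to $\omega$, we may take $D=2\operatorname{dist}(\omega,F_\epsilon)$. This proves Equation 3.

#### Remarks on the Analysis

Suppose that the losses are twice continuously differentiable and that the cycles stay bounded. Since $z_{k-1}-z_0=-\epsilon\sum_{j<k}g_j$, Equation 2 gives

$$\nabla\widetilde C_\epsilon(\omega)=\nabla C(\omega)-\epsilon\sum_{j<k}\nabla^2C_k(\omega)\,g_j+o(\epsilon).$$

The correction is the order-dependent term of Smith et al. (2021), with the earlier gradients frozen at their values on the cycle. They obtain their implicit regularizer by averaging that term over orders.

This expansion would not suffice for our purpose. Each $\nabla C_k$ is constant on $S$ (Appendix A), so on $S$ the correction is orthogonal to $S$. Any drift along $S$ is governed by smaller terms, which Equation 2 retains.

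### 2.3 An Example of Implicit Regularization

Use coordinates $(x,y,h)$ on $\mathbb R^3$, and write $y_\pm=\max(\pm y,0)$. The function

$$\psi(y,h)=\frac{y_+^2}{2+h}+\frac{y_-^2}{2-h}$$

is convex and continuously differentiable for $|h|<2$. Consider the semialgebraic convex sets

$$Q_1=\{(-1,1)\}\times[-1,1],\qquad Q_2=\{(-1,-1)\}\times[-1,1],$$

$$Q_3=\{(x,y,h):x\ge\psi(y,h),\ |h|\le1\}.$$

We have $C\ge(x+1)^2+y^2+1+x_-^2/2$. When $y=0$, equality holds exactly for $|h|\le1$. Hence $S=\{(-2/3,0)\}\times[-1,1]$.

Take a point $(x,y,h)\notin Q_3$ with $|h|\le1$, and let $(x',y',h')$ be its projection onto $Q_3$. With $\mu=x'-x>0$, the optimality conditions read

$$y'+\mu\,\partial_y\psi(y',h')=y,\qquad h'=\operatorname{clip}_{[-1,1]}\big(h-\mu\,\partial_h\psi(y',h')\big).$$

The projection therefore multiplies $y$ by a factor in $(0,1]$. If $y<0$, it strictly lowers $h$ unless $h=-1$. If $y>0$, it strictly raises $h$ unless $h=1$.

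For later use, let the three updates have separate rates $a,b,c\in(0,1)$. The ball of radius $\sqrt3$ about the origin is invariant, since it contains $Q_1$ and $Q_2$ and since $0\in Q_3$. A cycle thus exists by Brouwer's theorem. Every update contracts the distance to the slab $|h|\le1$, so every cycle lies in this slab. The first two updates preserve $h$ there, and so on a cycle the third must preserve it too.

Let $(x,y,h)$ be the point of a cycle just before the third update. It is not in $Q_3$, since otherwise only the first two updates would act, and they would force $x=-1$. The third update multiplies $y$ by some $\rho\in(0,1]$. Going once around the cycle gives

$$y=(1-b)\big((1-a)\rho y+a\big)-b.$$

Thus $y$ has the sign of $(1-b)a-b$. When this number is nonzero, every cycle has height

$$h=\operatorname{sign}\big((1-b)a-b\big).\tag{10}$$

With a common rate $\epsilon$, we have $(1-b)a-b=-\epsilon^2$. Every cycle has height $-1$, so the limit in Theorem 1 is $(-2/3,0,-1)$ for every starting point. By symmetry, exchanging the order of $Q_1$ and $Q_2$ changes the limit to $(-2/3,0,1)$. Gradient flow on $C$, in contrast, fixes every point of $S$. Only one least squares solution is a limit of cycles, so the hypothesis of Baillon et al. (2014) fails.

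A variant shows that (H) cannot be replaced by $S\ne\emptyset$. Replace the interval $[-1,1]$ by $(-\infty,1]$ in all three sets, and take $\psi=y^2/(2-h)$. The set $S$ is then a half-line. On any cycle with a common rate, the third update would strictly lower $h$, so no such cycle exists.

## 3 The Modified Loss and Vanishing Learning Rates

We now prove Theorem 1. We use "tame" for any set or function definable in the given structure, and we need four standard facts (van den Dries, 1998).

- **(T1)** Anything defined from tame objects by a first-order formula over the reals is tame. This includes gradients, finite compositions, infima, suprema and Hausdorff distances.
- **(T2)** A tame subset of $\mathbb R$ is a finite union of points and intervals. A tame real function on $(0,a)$ is monotone on some interval $(0,a')$. In particular, if it is bounded, it has a limit at $0$.
- **(T3)** A tame family of nonempty sets has a tame selection.
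- **(T4)** A semialgebraic function that tends to zero as $\epsilon\downarrow0$ is $O(\epsilon^\beta)$ for some $\beta>0$.

By (H), there is a ball that meets $F_\epsilon$ for arbitrarily small $\epsilon$. By (T1) and (T2), it meets $F_\epsilon$ for all $\epsilon$ in an interval $(0,\bar\epsilon)$, and we may assume $\bar\epsilon\le1/(6mL)$. Fact (T3) supplies a bounded tame curve $z(\epsilon)\in F_\epsilon$. Equation 2 then shows that $(\epsilon,w)\mapsto\widetilde C_\epsilon(w)$ is tame.

Fix $\omega$. Since $z(\epsilon)$ is bounded, one ball $B$ of diameter $D$ serves in Section 2.2 for all $\epsilon<\bar\epsilon$. We measure the distance between two families of level sets by

$$\Delta(\epsilon,\epsilon')=\max\Big\{\sup_c\min_{c'}d_H\big(K_\epsilon(c),K_{\epsilon'}(c')\big),\ \sup_{c'}\min_cd_H\big(K_\epsilon(c),K_{\epsilon'}(c')\big)\Big\}.$$

The minima are attained, since the sets vary continuously and equal $B$ at high levels. This distance ignores the values that the two losses take on their level sets. It can therefore be small even when the two flows run at very different speeds.

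**Nearby level sets give nearby limits.** Writing $\Delta=\Delta(\epsilon,\epsilon')$, we claim that

$$\|\widetilde\Pi_\epsilon(\omega)-\widetilde\Pi_{\epsilon'}(\omega)\|\le2\sqrt{\ell D\Delta}+4\Delta.\tag{11}$$

Related stability estimates appear in Moreau (1977) and Longinetti et al. (2015). We give a direct proof.

Take descent polygons $(p_i)_{i\le N}$ and $(p'_j)_{j\le N'}$ of mesh $\delta$ for the two losses, with level sets $K_i$ and $K'_j$. Each $K'_j$ is within Hausdorff distance $\Delta$ of some $K_\epsilon(c)$, which either is contained in $K_i$ or contains it. For every pair $(i,j)$, at least one of the following therefore holds:

- (a) every point of $K'_j$ is within $\Delta$ of $K_i$;
- (b) every point of $K_i$ is within $\Delta$ of $K'_j$.

Start from $(i,j)=(0,0)$, where the polygons coincide. If (a) holds and $i<N$, increase $i$ by one. Otherwise, if (b) holds and $j<N'$, increase $j$ by one. Stop when neither move is available.

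In a move of the first kind, $p'_j$ is within $\Delta+\delta$ of $K_{i+1}$. By Equation 8, the squared distance between the two current points grows by at most $2(\Delta+\delta)\|p_{i+1}-p_i\|$. Moves of the second kind are symmetric. Each polygon has length at most $\ell D$, so when we stop,

$$\|p_i-p'_j\|^2\le4\ell D(\Delta+\delta).$$

At that moment, either (a) holds with $i=N$, or (b) holds with $j=N'$. By symmetry, assume the former. Then $p'_j$ is within $\Delta$ of $K_\epsilon(0)$.

The set $K_{\epsilon'}(0)$ is within Hausdorff distance $\Delta$ of some $K_\epsilon(c)$, which contains $K_\epsilon(0)$. Hence $p'_j$ is within $2\Delta$ of a point $w\in K_{\epsilon'}(0)$. The remaining projections do not increase the distance to $w$, so $\|p'_{N'}-p'_j\|\le4\Delta$. Therefore

$$\|p_N-p'_{N'}\|\le2\sqrt{\ell D(\Delta+\delta)}+4\Delta.$$

Equation 11 follows from Equation 9 on letting $\delta\to0$.

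**Tame level sets converge.** Fix $\delta>0$ and a finite $\delta$-net $G\subset B$. For each nonempty $A\subset G$, define

$$h_A(\epsilon)=\min_cd_H\big(A,K_\epsilon(c)\big).$$

Every nonempty compact subset of $B$ is within Hausdorff distance $\delta$ of one such $A$. If $A$ approximates $K_\epsilon(c)$ in this way, then $h_A(\epsilon)\le\delta$. Some $K_{\epsilon'}(c')$ is then within $\delta+|h_A(\epsilon)-h_A(\epsilon')|$ of $A$. Exchanging the roles of $\epsilon$ and $\epsilon'$ as well, we obtain

$$\Delta(\epsilon,\epsilon')\le2\delta+\max_A|h_A(\epsilon)-h_A(\epsilon')|.$$

The finitely many functions $h_A$ are bounded and tame, so each has a limit at $0$. Since $\delta$ was arbitrary, $\Delta(\epsilon,\epsilon')\to0$ as $\epsilon,\epsilon'\to0$.

**Conclusion.** By Equation 11, $\widetilde\Pi_\epsilon(\omega)$ is Cauchy as $\epsilon\to0$. By Equation 3, $\Pi_\epsilon(\omega)$ has the same limit, which we call $\Pi(\omega)$.

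The points of the cycle through $\Pi_\epsilon(\omega)$ differ by $O(\epsilon)$, so they all converge to $\Pi(\omega)$. The gradients along a cycle sum to zero. Passing to the limit gives $\nabla C(\Pi(\omega))=0$, and hence $\Pi(\omega)\in S$.

Finally, suppose that the losses are semialgebraic. The function $\epsilon\mapsto\sup_{0<\epsilon'<\epsilon}\Delta(\epsilon,\epsilon')$ is then semialgebraic and tends to zero, so it is $O(\epsilon^\beta)$ by (T4). Letting $\epsilon'\to0$ in Equation 11 and adding Equation 3 gives the stated rate with $\alpha=\min(1,\beta)/2$. This proves Theorem 1. ∎

## 4 Decaying Learning Rates and Convergence of the Iterates

One can also reduce the rate during a single run. Censor et al. (2004) study this for *steering* sequences, which satisfy $\epsilon_t\to0$, $\sum_t\epsilon_t=\infty$ and $\epsilon_{t+1}/\epsilon_t\to1$. When the minimizer is not unique, the standard proofs that the iterates converge assume that a power of the rates is summable (Nedić & Bertsekas, 2001; Li et al., 2023). Theorem 2 needs no such assumption, and allows, for example, $\epsilon_t=1/\log(t+2)$.

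To prove it, let $\theta_n$ be the iterate at the start of epoch $n$, and let $\lambda_n$ be the first rate of that epoch. We discard finitely many epochs so that $\lambda_n<\bar\epsilon$. Every rate in epoch $n$ is within $a_n=\lambda_n-\lambda_{n+1}$ of $\lambda_n$, and $\sum_na_n<\infty$. The updates are uniformly Lipschitz and the gradients grow at most linearly. Hence, for some constant $M$,

$$\|\theta_{n+1}-T_{\lambda_n}(\theta_n)\|\le Ma_n(1+\|\theta_n\|).\tag{12}$$

Let $w:(0,\bar\epsilon)\to\mathbb R^d$ be any bounded tame curve, and write $w_n=w(\lambda_n)$. Its coordinates are monotone near zero by (T2), and $\lambda_n$ is monotone. Thus $w_n$ converges to a point $w(0^+)$, and

$$\sum_n\|w_{n+1}-w_n\|<\infty.\tag{13}$$

We first apply this to the curve $z(\epsilon)\in F_\epsilon$. By Equations 5, 12 and 13, the distances $r_n=\|\theta_n-z(\lambda_n)\|$ satisfy $r_{n+1}\le(1+Ma_n)r_n+e_n$ for a summable sequence $e_n$. The iterates are therefore bounded.

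For any bounded tame curve $w$, the same three equations and $\eta\le1/2$ now give

$$\|\theta_{n+1}-w_{n+1}\|^2\le\|\theta_n-w_n\|^2-\lambda_n\widetilde C_{\lambda_n}(\theta_n)+2\lambda_n\widetilde C_{\lambda_n}(w_n)+b_n,\tag{14}$$

where $b_n\ge0$ is summable. Choosing $w=z$, on which the modified loss vanishes, we find

$$\sum_n\lambda_n\widetilde C_{\lambda_n}(\theta_n)<\infty.\tag{15}$$

Let $W$ be the set of points $p$ for which $\|\theta_n-p\|$ converges. This set is closed, because the gap between the upper and lower limits of $\|\theta_n-p\|$ is Lipschitz in $p$. We claim that $W$ contains an accumulation point of $(\theta_n)$.

Suppose that it does not. We can then cover the compact set of accumulation points by finitely many open balls whose closures avoid $W$. Let $U$ be the union of these closures. It is compact and tame, and it contains $\theta_n$ for all large $n$.

By (T3), there is a tame curve $w(\epsilon)\in\arg\min_U\widetilde C_\epsilon$. For large $n$, we have $\widetilde C_{\lambda_n}(w_n)\le\widetilde C_{\lambda_n}(\theta_n)$. By Equation 15, the positive increments in Equation 14 are therefore summable, and so $\|\theta_n-w_n\|$ converges. This places $w(0^+)$ in $U\cap W$, which is a contradiction.

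Some accumulation point $p$ thus lies in $W$, which forces $\theta_n\to p$. The rates tend to zero, so the iterates within each epoch also converge to $p$. Finally,

$$\theta_{n+1}-\theta_n=-\lambda_n\big(\nabla C(p)+o(1)\big)+O(a_n).$$

If $\sum_t\epsilon_t=\infty$, then $\sum_n\lambda_n=\infty$, and convergence of $\theta_n$ requires $\nabla C(p)=0$. This proves Theorem 2. ∎

**Monotonicity cannot be dropped.** We return to the sets of Section 2.3 and run the method in stages $j=40,41,\dots$, with $\epsilon=1/j$ in stage $j$. Even stages use the rates $(\epsilon,\epsilon,\epsilon)$ in every epoch, and odd stages use $(\epsilon+3\epsilon^2,\epsilon,\epsilon)$.

The number $(1-b)a-b$ equals $-\epsilon^2$ in even stages and $2\epsilon^2-3\epsilon^3$ in odd stages. By Equation 10, the cycles have heights $-1$ and $1$ respectively. If a stage ran forever, its iterates would approach one of its cycles, by Section 2.1 with $C_1$ rescaled.

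We run each stage for at least one epoch, and until the height is within $1/2$ of its limiting value. The resulting rates form a steering sequence, but the iterates do not converge. The steering conditions therefore cannot replace monotonicity, even for three semialgebraic sets.

## 5 Discussion

For tame problems, the limit in De Pierro's conjecture exists exactly when (H) holds. This limit can depend on the order of the sets, and it can differ from the limit of gradient flow on the original loss. It is determined by the starting point and the limiting level sets of the modified loss. Tameness prevents these level sets from oscillating, much as it prevents the values of stochastic games from oscillating as the discount rate vanishes (Bolte et al., 2015).

Our results have three limitations. The constant $\ell$ depends on the dimension, so the proof does not extend to Hilbert spaces. The exponent $\alpha$ depends on the problem, and we do not estimate it. Finally, Baillon et al. (2014) also consider general nonexpansive maps, whose updates need not be gradient steps. Equation 2 has no direct analogue in that setting, and we do not know whether tameness suffices there.

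## Appendix A: Bounded solution sets, polyhedra and planar sets

This appendix does not assume tameness.

**Bounded solution sets.** Suppose that $S$ is nonempty and bounded. Take $p\in S$ and a closed ball centred at $p$ whose interior contains $S$. On its boundary,

$$\langle\nabla C(\omega),\omega-p\rangle\ge C(\omega)-C(p)>0.$$

As $\epsilon\to0$, the field $(\omega-T_\epsilon(\omega))/\epsilon$ converges to $\nabla C$ uniformly on the ball. For small $\epsilon$ it therefore points outward on the boundary, and Brouwer's theorem gives a zero inside. This proves (H). If $S=\{p\}$, the ball can be arbitrarily small, so $\operatorname{dist}(p,F_\epsilon)\to0$.

**Gradients are constant on $S$.** For $p,p'\in S$, the nonnegative numbers

$$C_k(p')-C_k(p)-\langle\nabla C_k(p),p'-p\rangle$$

sum to zero, so each vanishes. Thus $p'$ minimizes $C_k-\langle\nabla C_k(p),\cdot\rangle$, and $\nabla C_k(p')=\nabla C_k(p)$.

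**Polyhedra and planar sets.** Let $C_k=\frac12\operatorname{dist}(\cdot,Q_k)^2$. Suppose either that all the $Q_k$ are polyhedra, or that $d=2$ and $S\ne\emptyset$. In the first case $S\ne\emptyset$ automatically, since a convex quadratic that is bounded below on a polyhedron attains its minimum. We show that

$$\operatorname{dist}(p,F_\epsilon)\to0\quad\text{for every }p\in S,\tag{16}$$

which implies (H).

We have already treated the case where $S$ is a single point. Otherwise, it suffices by density to take $p$ in the relative interior of $S$. Let $V$ be the linear span of $S-p$. Since $\nabla C_k$ is constant on $S$, the set $Q_k$ contains $P_kp+(S-p)$. Its tangent cone at $P_kp$ therefore contains $V$. Let $Q'_k$ be this cone translated to $P_kp$, so that $Q'_k$ is invariant under translation by $V$.

The sets $Q_k$ and $Q'_k$ agree near $P_kp$. This is clear for a polyhedron. In the plane, $P_kp$ lies in the relative interior of a segment contained in $Q_k$, so near that point $Q_k$ is a line, a half-plane or the whole plane. By continuity, the projections onto $Q_k$ and $Q'_k$ agree near $p$.

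The least squares solution set for the $Q'_k$ is convex, is invariant under $V$, and agrees with $S$ near $p$. It therefore equals $p+V$. The iteration for the $Q'_k$ preserves the affine space $p+V^\perp$, on which $p$ is the unique minimizer. By the bounded case, this iteration has cycles that converge to $p$. For small $\epsilon$ they are also cycles for the $Q_k$, which proves Equation 16.

We finish with the argument of Baillon et al. (2014). Gradient flow $\omega(t)$ on $C$ converges to some $p\in S$. For fixed $t$, we have $T_\epsilon^{\lfloor t/\epsilon\rfloor}(\omega)\to\omega(t)$, since $T_\epsilon$ is a consistent one-step method for this flow. Later epochs do not increase the distance to any point of $F_\epsilon$. Equation 16 thus gives

$$\limsup_{\epsilon\to0}\|\Pi_\epsilon(\omega)-p\|\le\|\omega(t)-p\|.$$

Letting $t\to\infty$, we obtain $\Pi_\epsilon(\omega)\to p$. The conjecture therefore holds for all polyhedra, and for all closed convex sets in the plane that have a least squares solution. In particular, the counterexample of Cominetti et al. (2019) has the smallest possible dimension.
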